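# The Sharp Exponent of the Friction Margin for Finite-Time Regulation of Linearized Gas Pipeline Flow at High Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer-based backstepping can bring the outlet pressure of a gas pipeline to its setpoint in finite time, using only inlet actuation and sensing. We ask how accurately the friction factor must be known for such a loop to remain stable. We linearize the semilinear isothermal Euler equations about their non-uniform equilibrium, and let a dimensionless friction number $N$ tend to infinity at a fixed ratio of outlet to inlet pressure. Fix $T\ge2$, and consider all stabilizing linear time-invariant inlet controllers that erase the effect of an outlet flow disturbance within $T$ acoustic transit times. We prove that the largest relative friction error that such a controller can tolerate is $e^{-N(E(T)+o(1))}$, with an explicit exponent $E(T)>0$. For the backstepping regulator of Rathnayake, Zlotnik, Tokareva and Diagne, the margin is $r_1^{1+o(1)}$, where $r_1$ is the exponentially small reflection coefficient of their canonical form. Adding their exosystem observer, of any fixed order, cannot improve this exponent.

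## I. Introduction

Gas transmission pipelines operate at low Mach number, and wall friction dominates their dynamics [2]. Sound crosses a typical pipe in a minute or so, but it is strongly attenuated on the way, and pressure deviations relax on a much longer diffusive time scale. Building on Aamo [3], Rathnayake, Zlotnik, Tokareva and Diagne [1] designed a backstepping regulator that settles the outlet pressure of the linearized pipe on the acoustic time scale. Their design allows for uncertain demand but takes the friction factor as known. The uncontrolled pipe is stable, so it is natural to ask how large a friction error this feedback can survive.

The robustness results that we know for hyperbolic backstepping mainly decide whether a margin is positive. Auriol, Aarsnes, Martin and Di Meglio [4] show that finite-time stabilization tolerates small delays when the product of the reflection coefficients is below $1/2$, and they call for a more quantitative analysis. Robustness to sufficiently small model errors is studied in [5], [6]. For a gas pipe this product, $r_1$, is tiny, so the criterion of [4] holds comfortably. Sharp exponential rates are known for a different problem, the cost of fast open-loop controls for the heat equation. There, the bound of Dardé and Ervedoza [7] was followed by Lissy's determination of the optimal constant; see the account in [8].

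In this paper, we compute the exponential rate of the friction margin of the linearized pipe, in the high-friction limit at a fixed pressure ratio. Theorem 1 bounds the margin of every linear time-invariant inlet controller with a fixed recovery time. Theorem 2 constructs controllers that attain the rate. Theorem 3 shows that the margin of the finite-time controller of [1] is $r_1^{1+o(1)}$. Thus the weak reflection that secures a positive delay margin also measures how fragile the loop is.

Several of our tools are classical. We use the Youla parametrization and the Liouville–Green approximation [9]. Reading robust stability as an omitted-value property goes back to Tannenbaum [10]; see also [11]. The extremal problem is of Beurling–Malliavin type [12], as in the heat equation literature. Our multiplier is a product of Dolph's windows [13], superposed in the manner of Buyarov and Rakhmanov [14].

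## II. Preliminaries

As in [1], the density $\rho$ and mass flux $\varphi$ in a level pipe $0<x<\ell$ satisfy
$$\rho_t+\varphi_x=0,\qquad \varphi_t+\sigma^2\rho_x=-\frac{\lambda}{2D}\frac{\varphi|\varphi|}{\rho}.$$
Here $\sigma$ is the sound speed, $D$ the diameter and $\lambda$ the friction factor. The pressure is $\sigma^2\rho$.

### A. Equilibrium and Linearization

Let $\rho_\star$ be the equilibrium with inlet density $U_\star$ and flux $\varphi_{\rm L}>0$. Measure time in units of $\ell/\sigma$, and put
$$z=\frac{\ell-x}{\ell},\qquad p=\frac{\rho_\star(\ell)}{U_\star},\qquad N=\frac{\lambda\varphi_{\rm L}\ell}{\sigma DU_\star},\qquad r(z)=\frac{\rho_\star}{U_\star}=\sqrt{1-(1-p^2)(1-z)}.$$
In the variables $P=r(\rho-\rho_\star)$ and $J=(\varphi-\varphi_{\rm L})/\sigma$, the linearized system is
$$P_t=rJ_z,\qquad rJ_t+NJ=P_z. \tag{1}$$
The control is $u=P(t,1)$ and the measurement is $j=J(t,1)$. The disturbance is $d=J(t,0)$ and the regulated output is $y=P(t,0)$. The waves $A_\pm=P/r\pm J$ obey
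$$\partial_tA_\pm\mp\partial_zA_\pm=\mp\frac{N-r'}{2r}A_+\pm\frac{N+r'}{2r}A_- . \tag{2}$$
The reflection coefficient in the canonical form of [1] is $r_1=e^{-2N/(1+p)}$.

**Assumption 1.** *The ratio $p\in(0,1)$ is fixed, and $N$ is sufficiently large.*

The inlet Mach number is $(1-p^2)/N$, so this is the low Mach number regime. Positive constants $c,C$, the constants in $O(\cdot)$ and $\asymp$, and the threshold for $N$ depend only on $p$ and on the parameters $T,n,\epsilon$ below.

Suppose that the true friction factor is $(1+\theta)\lambda$, with $U_\star$ and $\varphi_{\rm L}$ unchanged. Then (1) holds with
$$N_\theta=(1+\theta)N,\qquad r_\theta^2=1-(1+\theta)(1-p^2)(1-z).$$

### B. Transfer Functions

The Laplace transform of (1) is
$$P'=(rs+N)J,\qquad J'=sP/r. \tag{3}$$
Let $M(s)$ map $(P,J)(0)$ to $(P,J)(1)$. This matrix is entire and has determinant one. With $\Delta=M_{11}$, $Z=M_{12}/\Delta$ and $G=M_{21}/\Delta$,
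$$y=u/\Delta-Zd,\qquad j=Gu+d/\Delta .$$
We write $G_\theta$ for the function $G$ of the perturbed pipe.

Let $H^\infty$ denote the bounded holomorphic functions on $\operatorname{Re}s>0$ that are real on the real axis. Let $\mathcal E_{[t_1,t_2]}$ denote the Laplace transforms of distributions supported in $[t_1,t_2]$. By the Paley–Wiener–Schwartz theorem, these are the entire functions bounded by a polynomial in $|s|$ times $\max_ie^{-t_i\operatorname{Re}s}$. Gronwall's inequality for the transform of (2) gives $M_{ik}\in\mathcal E_{[-1,1]}$.

### C. Problem Formulation

A stabilizing linear time-invariant controller is a relation $Xu=Yj$ with $X,Y,(X-YG)^{-1}\in H^\infty$. Equivalently,
$$u=Q(j-Gu),\qquad Q=\frac{Y}{X-YG}\in H^\infty,$$
and every $Q\in H^\infty$ occurs. The norm $\|Q\|_\infty$ is the gain from sensor noise to the control. In the nominal closed loop, $y=-Fd$, where
$$Q=\Delta^2(Z-F). \tag{4}$$

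Let $\mathcal Q_{T,n}$ be the set of $Q\in H^\infty$ such that $\chi F\in\mathcal E_{[0,T]}$ for some nonzero real polynomial $\chi$ of degree at most $n$. For $n=0$, the outlet pressure is exactly at its setpoint from $T$ time units after a disturbance ends. For $n>0$, up to $n$ exponential modes may persist. Feedback cannot change the outlet response before one round trip, so we take $T\ge2$.

Since $X-YG_\theta=(X-YG)\big(1-Q(G_\theta-G)\big)$, the perturbed loop is stable exactly when
$$1-Q(G_\theta-G) \tag{5}$$
is invertible in $H^\infty$. A zero of (5) in $\operatorname{Re}s>0$ gives an exponentially growing solution.

The *friction margin* $\mathfrak m(Q)$ is the supremum of the $\eta\le\theta_0$ for which the loop is stable for all $\theta\in[-\eta,\eta]$. Here $\theta_0=\theta_0(p)>0$ is fixed in Lemma 2. Our goal is to maximize $\mathfrak m$ over $\mathcal Q_{T,n}$.

## III. The Friction Margin

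Define a measure on $x>0$ and two functions by
$$d\nu(x)=\frac2\pi\int_0^1\sqrt{\Big(\frac1{r(z)x}-1\Big)_+}\,dz\;dx,$$
$$W(\omega)=\int\frac{\omega^2\,d\nu(x)}{\omega^2+x^2},\qquad I(a)=\int\frac{a\,d\nu(x)}{\sqrt{a^2+x^2}} .$$
The total mass of $\nu$ is $W_\infty=\int_0^1dz/r=2/(1+p)$, so $r_1=e^{-NW_\infty}$. The exponent of the margin is
$$\boxed{\,E(T)=\sup_{a>0}\Big\{I(a)-\frac{T-2}{2}\,a\Big\}.\,} \tag{6}$$

### A. When no feedback is applied

We first collect properties of $E$ and estimates for the open-loop pipe.

**Lemma 1.**

*(a) $W(\omega)=2\operatorname{Re}\int_0^1\sqrt{i\omega(i\omega+1/r)}\,dz$.*

*(b) $I''<0$, and $W_\infty-W(\omega)=\int_0^\infty\sqrt{(t^2-\omega^2)_+}\,|I''(t)|\,dt$.*

*(c) $E(2)=W_\infty=\lim_{T\downarrow2}E(T)$. For $T>2$, the supremum (6) is attained where $I'(a)=(T-2)/2$, and*
$$E(T)>\max\{0,\;W_\infty-T/2+1/7\}.$$

**Proof.** Part (a) follows from the Stieltjes representation
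$$\sqrt{s(s+b)}=s+\frac1\pi\int_0^b\frac{s}{s+x}\sqrt{\frac{b-x}{x}}\,dx .$$

For (b), we have $-I''(t)=\int3tx^2(t^2+x^2)^{-5/2}d\nu$. The substitution $v^2=t^2-\omega^2$ reduces the claim to
$$\int_0^\infty\frac{3x^2v^2\,dv}{(v^2+\omega^2+x^2)^{5/2}}=\frac{x^2}{\omega^2+x^2}.$$

For (c), $I$ increases from $0$ to $W_\infty$, and $I'$ decreases from $\int d\nu/x=\infty$ to $0$. This gives everything except the bound containing $1/7$. Using $1-(1+x^2)^{-1/2}\le x/(1+x)\le\sqrt x/2$ and $r^2\ge z$, we obtain
$$W_\infty-I(1)\le\frac12\int\sqrt x\,d\nu=\frac2{3\pi}\int_0^1r^{-3/2}dz\le\frac8{3\pi}<\frac67 .$$
Now take $a=1$ in (6). $\square$

**Lemma 2.** *There is $\theta_0>0$ such that the following hold for $|\theta|\le\theta_0$ and $\operatorname{Re}s\ge0$.*

*(a) $ce^{\operatorname{Re}s}\le|\Delta(s)|\le e^{\operatorname{Re}s+CN}$, $\;|\Delta(i\omega)|^2\asymp e^{NW(\omega/N)}$, and $|Z(s)|\le CN$.*

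*(b) $|G_\theta|\le C$ and $|G_\theta-G|\le C|\theta|$.*

*(c) In $\Omega=\{\operatorname{Re}s>\log(N+|\operatorname{Im}s|)\}$,*
$$|G_\theta-G-\theta\psi|\le\frac{|\theta\psi|}{10},\qquad \psi(s)=-\frac{Ns^{1/2}}{2(s+N)^{3/2}},\qquad|\psi|\ge\frac{c}{N+|s|}.$$

**Proof.** Let $\theta$ range over a small fixed complex disc, on which $b=N_\theta/r_\theta$ satisfies $|b|\asymp N$ and $|\arg b|\le\pi/8$. In this proof $M$ refers to the pipe with parameter $\theta$. Put
$$\gamma=\sqrt s\sqrt{s+b},\qquad S=\int_0^1\gamma\,dz,\qquad\zeta=\frac{r_\theta\gamma}{s},\qquad\beta=\frac{\zeta'}{2\zeta}.$$

*I) Large $N|s|$.* Consider two regions:

- (R1): $\operatorname{Re}s\ge0$ and $N|s|\ge C_0$.
- (R2): $\theta=0$, $-N/2\le\operatorname{Re}s\le0$, $\operatorname{Im}s\ge0$ and $|s|\ge N/4$. This region is used in Lemma 3.

In both, $|s+b|\asymp|s|+N$, so $\beta$, $\beta'$ and $\gamma'/\gamma$ are bounded. In (R2), $\operatorname{Re}\gamma\ge0$. In (R1), the number $\gamma-s=b/(1+\sqrt{1+b/s})$ has argument at most $7\pi/16$ in absolute value. Hence, in (R1),
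$$\operatorname{Re}(\gamma-s)\asymp\mu:=\min\{N,\sqrt{N|s|}\}. \tag{7}$$

By (3), the functions $V_\pm=\zeta^{-1/2}P\pm\zeta^{1/2}J$ satisfy $V_\pm'=\pm\gamma V_\pm-\beta V_\mp$. Therefore $\tilde V_\pm=V_\pm\mp\frac\beta{2\gamma}V_\mp$ satisfy
$$\tilde V_\pm'=\pm\gamma\tilde V_\pm+O(|\tilde V|/|\gamma|).$$
Write $\zeta_0,\zeta_1$ for the values of $\zeta$ at $z=0,1$. Variation of constants gives
$$M_{11}=\frac{\zeta_1^{1/2}}{\zeta_0^{1/2}}(\cosh S+\mathcal R),\quad M_{12}=\zeta_0^{1/2}\zeta_1^{1/2}(\sinh S+\mathcal R),\quad M_{21}=\frac{\sinh S+\mathcal R}{\zeta_0^{1/2}\zeta_1^{1/2}}, \tag{8}$$
where each $\mathcal R$ is $O(e^{\operatorname{Re}S}/|\gamma|)$.

For $C_0$ large, (7) and (8) yield in (R1) the estimates $|\Delta|\asymp e^{\operatorname{Re}S}$, $|Z|\le C|\zeta_0|\le CN$, and
$$G_\theta=\sqrt{\frac s{s+N_\theta}}\,\Big(1+O\big(|\gamma|^{-1}+e^{-2\operatorname{Re}S}\big)\Big). \tag{9}$$

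*II) Bounded $N|s|$.* Put $s=\hat s/N$ and use the unknowns $(P,NJ)$. As $N\to\infty$, the entries $M_{11}$, $M_{12}/N$, $NM_{21}$, $M_{22}$ converge to those of the transfer matrix of
$$P'=(1+\theta)\tilde J,\qquad\tilde J'=\hat sP/r_\theta, \tag{10}$$
locally uniformly in $(\hat s,\theta)$. A zero of the limit of $M_{11}$ would give
$$\int|P'|^2dz+\hat s\int(1+\theta)r_\theta^{-1}|P|^2dz=0,\qquad P(0)=1,\quad P(1)=0.$$
This is impossible for $\operatorname{Re}\hat s\ge0$. By compactness, $|\Delta|\asymp1$, $|Z|\le CN$ and $|G_\theta|\le C$ when $\operatorname{Re}s\ge0$ and $N|s|\le C_0$. Also $S=O(1)$ there.

*III) Conclusion.* Part (a) follows from I), II) and Lemma 1(a). Part (b) follows from Cauchy's estimate in $\theta$.

In $\Omega$ we have $|s|\ge1$ and $e^{\operatorname{Re}s}\ge(N+|s|)/2$. Since $|\psi|\asymp\mu/(N+|s|)$, the error term in (9) contributes $O(N^{-1/2}|\psi|)$ to $G_\theta$. The leading term has $\theta$-derivative $\psi$ at $\theta=0$ and second derivative $O(|\psi|)$. Cauchy's estimate gives
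$$G_\theta-G=\theta\psi\,\big(1+O(|\theta|+N^{-1/2})\big),$$
and (c) follows for small $\theta_0$. $\square$

**Lemma 3.** *Let $T>2$. There are numbers $0<x_1<\dots<x_K<N/2$, weights $c_k>0$ with $\sum c_k\le CN^2$, and $Z_T\in H^\infty$ such that*
$$Z-\sum_{k=1}^K\frac{c_k}{s+x_k}-Z_T\in\mathcal E_{[0,T]}, \tag{11}$$
$$e^{NW_\infty}|Z_T(s)|\le e^{-2\operatorname{Re}s}\,e^{N(E(T)-1/56)}\qquad(\operatorname{Re}s\ge0). \tag{12}$$
*As $N\to\infty$, we have $K\to\infty$. For each fixed $k$, both $c_k$ and $Nx_k$ have positive limits, and the limits of the $Nx_k$ are distinct.*

**Proof.** For a solution of (3) with $P(1)=0$, integration of $s(P\bar J)'$ gives
$$\operatorname{Im}\big(-sP(0)\overline{J(0)}\big)=\operatorname{Im}s\int_0^1(2r\operatorname{Re}s+N)|J|^2dz .$$
Let $\operatorname{Re}s>-N/2$. The case $J(0)=0$ shows that $\Delta$ has only real zeros there. They are negative by Lemma 2(a). The case $J(0)=1$ shows that $\operatorname{Im}(sZ)$ has the sign of $\operatorname{Im}s$. So the poles of $sZ$ are simple with negative residues. Hence the poles $-x_k$ of $Z$ have positive residues $c_k$.

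At $\theta=0$, system (10) is a regular Sturm–Liouville problem. The first entry of its transfer matrix has infinitely many simple negative zeros, at which the $(1,2)$ entry does not vanish. Hurwitz's theorem gives the assertions on limits.

Choose $0<\kappa<\min\{T-2,1/8\}$ with $(T-\kappa)(1/2-2\kappa)>T/2-1/8$. As $\xi/N$ runs over $[1/2-2\kappa,1/2-\kappa]$, the quantity
$$S(-\xi)/i=\int_0^1\sqrt{\xi(N/r-\xi)}\,dz$$
increases by at least $cN$. Fix $\xi$ in this range with $S(-\xi)\in i\pi\mathbb Z$.

For $-\xi\le\operatorname{Re}s\le0$ and $\omega=\operatorname{Im}s\ge0$, we have $\operatorname{Im}\gamma^2\ge2\kappa N\omega$. Hence $\operatorname{Re}S\ge c\min\{\omega,N\}$. Moreover $|dS/ds|\le C$ in (R2). It follows that $|\cosh S|\ge ce^{\operatorname{Re}S}$ on the line $\operatorname{Re}s=-\xi$, and on the part of the strip where $\omega\ge N$. By (8) and conjugation, $|Z|\le C$ on these sets and their reflections.

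Retain the poles with $x_k<\xi$. Integrating $Z$ around the rectangle $[-\xi,0]\times[-N,N]$ gives $\sum c_k\le CN^2$.

Let $g$ be the causal distribution with transform $Z$. Let $\vartheta$ be smooth, equal to $0$ for $t\le T-\kappa$ and to $1$ for $t\ge T$. Then $|\hat\vartheta(s)|\le C|s|^{-2}e^{-(T-\kappa)\operatorname{Re}s}$ for $\operatorname{Re}s>0$. Parseval's formula and a shift of contour give
$$\widehat{\vartheta g}(s)=\sum_kc_k\hat\vartheta(s+x_k)+Z_T(s),\qquad Z_T(s)=\frac1{2\pi i}\int_{\operatorname{Re}s'=-\xi}Z(s')\hat\vartheta(s-s')\,ds'.$$
Both $Z-\widehat{\vartheta g}$ and $\hat\vartheta(s+x_k)-(s+x_k)^{-1}$ belong to $\mathcal E_{[0,T]}$, which proves (11). Finally,
$$|Z_T|\le C\xi^{-1}e^{-(T-\kappa)(\operatorname{Re}s+\xi)}\le e^{-2\operatorname{Re}s-N(T/2-1/8)} .$$
Since $1/7-1/8=1/56$, Lemma 1(c) gives (12). $\square$

### B. When the controller is any member of $\mathcal Q_{T,n}$

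**Theorem 1.** *Fix $p\in(0,1)$, $T\ge2$, an integer $n\ge0$, and $0<\epsilon<E(T)$. For all sufficiently large $N$ and every $Q\in\mathcal Q_{T,n}$, there is a real $\theta$ with*
$$|\theta|\le e^{-N(E(T)-\epsilon)}$$
*for which the closed loop has an exponentially growing solution. Moreover, $\|Q\|_\infty\ge c\,e^{N(E(T)-\epsilon)}$.*

**Proof.** The bound on $\|Q\|_\infty$ follows from the existence of a zero of (5) and Lemma 2(b). The classes $\mathcal Q_{T,n}$ increase with $T$, so by Lemma 1(c) we may assume $T>2$. Write $E=E(T)$ and $L=(T-2)/2$, and let $a$ be the maximizer in (6). Normalize $\chi$ so that the absolute values of its coefficients sum to one.

Suppose that $0<\eta\le\theta_0$ and that (5) has no zero in $\operatorname{Re}s>0$ for any $\theta\in[-\eta,\eta]$. It suffices to prove that $\eta\le N^Ce^{-NE}$. The argument has three parts.

*I) A real margin bounds the gain.* Put $h=\eta Q\psi$ on $\Omega$. For real $s\in\Omega$, the quantity $Q(G_\theta-G)$ is real and continuous in $\theta$. It vanishes at $\theta=0$ and never equals $1$. It is therefore less than $1$ at $\theta=\pm\eta$, and Lemma 2(c) gives $|h(s)|\le10/9$.

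Take a disc in $\Omega$ with centre $s_0$, and let $B=\max\{1,|h(s_0)|\}$. The holomorphic functions
$$\alpha_\pm=\frac{\eta\psi}{G_{\pm\eta/B}-G}$$
satisfy $|\alpha_\pm\mp B|\le B/9$, and $h$ never equals either of them. So $(h-\alpha_+)/(\alpha_--\alpha_+)$ omits $0$ and $1$, and has modulus less than $2$ at $s_0$. By Schottky's theorem, such a function is bounded by an absolute constant on the concentric disc of half the radius. Thus $|h|\le CB$ on that disc.

Let $\Lambda$ be the curve $\operatorname{Re}s=2\log(N+|\operatorname{Im}s|)$. If $s_0$ lies on or to the right of $\Lambda$, the disc of radius $\operatorname{Re}s_0/4$ about $s_0$ lies in $\Omega$. To reach the point of $\Lambda$ at height $\omega$, start from the real point $N+|\omega|$, move vertically, and then move horizontally. This takes $O(\log(N+|\omega|))$ such discs. Hence
$$|Q|\le\eta^{-1}(N+|\omega|)^C\quad\text{on }\Lambda.$$

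By (4), $\chi Q=\chi\Delta M_{12}-\Delta^2\chi F$ belongs to $\mathcal E_{[-2,T+2]}$. The function $\chi Qe^{(T+2)s}(N-s)^{-q}$ therefore has at most polynomial growth to the left of $\Lambda$. For a large fixed integer $q$, it is bounded by $\eta^{-1}$ on $\Lambda$. Apply the maximum principle after multiplying by $\exp(-\epsilon'(N-s)^{1/4})$, and let $\epsilon'\downarrow0$. This yields
$$|\chi Q(i\omega)|\le\eta^{-1}(N+|\omega|)^C. \tag{13}$$

*II) The cancelled part of the response.* Let
$$f=\chi\,(Z-F-Z_T)=\chi\,(Q/\Delta^2-Z_T).$$
By (11),
$$f=\chi\sum_k\frac{c_k}{s+x_k}+f_0,\qquad f_0\in\mathcal E_{[0,T]}.$$
So $f$ is meromorphic in $\mathbb C$, with residues $c_k\chi(-x_k)$. Lemma 2(a), (12) and (13) give
$$|f(i\omega)|\,e^{NW(\omega/N)}\le(N+|\omega|)^C\big(\eta^{-1}+e^{N(E-1/56)}\big). \tag{14}$$

Let $C'$ denote constants that may depend on $N$ and $Q$. In the closed right half-plane, $|f|\le C'(1+|s|)^ne^{-2\operatorname{Re}s}$. The Phragmén–Lindelöf principle then gives $|f_0|\le C'(1+|s|)^ne^{-T\operatorname{Re}s}$ in the left half-plane. Consequently, for large $|s|$,
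$$|f(s)e^{(T+2)s/2}|\le C'|s|^ne^{L|\operatorname{Re}s|}. \tag{15}$$

*III) A test function.* Cut the plane along the two rays $\{i\omega:|\omega|\ge aN\}$. Let $w=\sqrt{a^2+s^2/N^2}$ be the branch with positive real part. Then $N\operatorname{Re}w\ge|\operatorname{Re}s|$ and $|1+w|\asymp1+|s|/N$. With $w_x=\sqrt{a^2+x^2}$, define the bounded holomorphic function
$$\Psi(w)=\int\Big(1-\frac{x^2}{w_x(w+w_x)}\Big)d\nu(x).$$
At $s=0$ it equals $\Psi(a)=I(a)$. On the cuts, $w$ is imaginary and $w_x^2+|w|^2=x^2+\omega^2/N^2$, so $\operatorname{Re}\Psi=W(\omega/N)$.

For a large fixed integer $q'$, set
$$\Phi(s)=\frac{\chi(s)}{(1+w)^{q'}}\exp\Big\{\frac{T+2}2s+N\big(\Psi(w)-Lw\big)\Big\}.$$
By (15), $|f\Phi|\le C'|s|^{-2}$ for large $|s|$. The residue theorem in the cut plane and (14) give
$$\Big|\sum_kc_k\chi(-x_k)\Phi(-x_k)\Big|\le N^C\big(\eta^{-1}+e^{N(E-1/56)}\big). \tag{16}$$

Each term of the sum is a positive multiple of $c_k\chi(-x_k)^2$, so no cancellation occurs. By Lemma 3, the nodes $x_1,\dots,x_{n+1}$ are $O(1/N)$ and are at least $c/N$ apart. Lagrange interpolation and the normalization of $\chi$ show that $|\chi(-x_k)|\ge cN^{-n}$ for one of them. At that node, $c_k\ge c$ and $w=a+O(N^{-4})$.

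The left side of (16) is thus at least
$$cN^{-2n}e^{N(I(a)-La)}=cN^{-2n}e^{NE}.$$
For large $N$, this forces $\eta\le N^Ce^{-NE}$. $\square$

### C. When the controller is designed for the largest margin

Let $R$ be any function with $e^{2s}R\in H^\infty$. By Lemma 2(a) and (4), the controller $Q=\Delta^2R$ belongs to $H^\infty$, produces $F=Z-R$, and satisfies
$$\|Q\|_\infty\le C\sup_\omega e^{NW(\omega/N)}|R(i\omega)|. \tag{17}$$
By Lemma 2(b) and the small-gain argument,
$$\mathfrak m(Q)\ge\min\{\theta_0,\;c/\|Q\|_\infty\}. \tag{18}$$

**Theorem 2.** *Fix $p\in(0,1)$, $T\ge2$ and $\epsilon>0$. For all sufficiently large $N$, some $Q\in\mathcal Q_{T,0}$ satisfies $\|Q\|_\infty\le e^{N(E(T)+\epsilon)}$. Consequently, for each fixed $n\ge0$,*
$$\lim_{N\to\infty}-\frac1N\log\sup_{Q\in\mathcal Q_{T,n}}\mathfrak m(Q)=\lim_{N\to\infty}\frac1N\log\inf_{Q\in\mathcal Q_{T,n}}\|Q\|_\infty=E(T).$$

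**Proof.** The limits follow from the first assertion, (18) and Theorem 1. We construct $R$ in two cases.

*I) The case $T=2$.* Give (2) the absorbing inlet condition $A_+(t,1)=0$. At the outlet,
$$A_-=A_+-2d,\qquad y=p(A_+-d).$$
For $N\ge\max r'$, the off-diagonal coefficients in (2) are nonnegative. Iteration along characteristics then shows that the system preserves order. The impulse response from $-d$ to $y$ is therefore a positive measure $g_A$.

For $d=-1$, this system has the steady state $J=-1$, $P=1+N(1-z)$, in which $A_\pm\ge0$. It dominates the step response from rest, so $g_A$ has mass at most $N+1$.

The inlet condition is not felt at the outlet before time $2$, so $g=g_A$ on $t<2$. Let $F_0$ be the transform of $g_A\mathbf 1_{[0,2)}$, and put $R=Z-F_0$. Then $e^{2s}R\in H^\infty$ and $|R|\le CN$. By (17),
$$\|Q\|_\infty\le CNe^{NW_\infty}=CN/r_1. \tag{19}$$

*II) The case $T>2$.* Let $E$, $L$ and $a$ be as in the proof of Theorem 1. Since $I'(a)=L$,
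$$\int_a^\infty|I''|\,dt=L,\qquad\int_a^\infty t\,|I''|\,dt=aL+W_\infty-I(a)=W_\infty-E.$$
Choose a grid $a=t_1<\dots<t_{m+1}$, independent of $N$, such that the weights $L_i=I'(t_i)-I'(t_{i+1})$ satisfy
$$\sum_iL_it_i\ge W_\infty-E-\epsilon/2.$$
Then $\sum L_i\le L$. Define the entire function
$$\Pi(s)=e^{-(2+L)s}\prod_{i=1}^m\cosh\Big(L_i\sqrt{s^2+N^2t_i^2}\Big).$$
It belongs to $\mathcal E_{[2,T]}$, and $e^{2s}\Pi\in H^\infty$. By Lemma 1(b),
$$|\Pi(iN\omega)|\le\exp\Big(N\sum_iL_i\sqrt{(t_i^2-\omega^2)_+}\Big)\le e^{N(W_\infty-W(\omega))}.$$
For $x\ge0$ we also have $\Pi(-x)\ge\Pi(0)\ge2^{-m}e^{N(W_\infty-E-\epsilon/2)}$. Take
$$R(s)=\sum_k\frac{c_k}{s+x_k}\,\frac{\Pi(s)}{\Pi(-x_k)}+Z_T(s).$$

Each function $(1-\Pi(s)/\Pi(-x_k))/(s+x_k)$ is entire and belongs to $\mathcal E_{[0,T]}$. Hence $Z-R\in\mathcal E_{[0,T]}$ by (11). Using (12), (17) and $\sum c_k/x_k\le CN^3$, we obtain
$$\|Q\|_\infty\le CN^3e^{N(E+\epsilon/2)}.\qquad\square$$

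**Remark 1.** Let $\mathcal L=\int_0^1r^{-1/2}dz$. The density of $\nu$ is at most $2\mathcal L/(\pi\sqrt x)$, with asymptotic equality as $x\to0$. Thus $I(a)\le\mathcal L\,\Gamma(1/4)^2\pi^{-3/2}\sqrt a$, with asymptotic equality as $a\to0$. It follows that
$$E(T)\sim\frac{\Gamma(1/4)^4}{8\pi^3}\,\frac{4\mathcal L^2}{T}\qquad(T\to\infty).$$
The first factor is $0.6966\ldots$, the value found for the heat equation in [7]. So (6) interpolates between acoustic attenuation at $T=2$ and the cost of fast diffusive control.

### D. When the controller is obtained by backstepping

The two regulators of [1] use stable observers driven by the inlet signals, so they have the form of Section II-C. Let $Q_1$ represent the regulator of [1, Theorem 1]. It knows the exosystem state, which enters only as feedforward. Let $Q_2$ represent the regulator of [1, Theorem 2], which estimates that state.

**Theorem 3.** *Fix $p\in(0,1)$ and the exosystem dimension $n$. As $N\to\infty$,*
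$$\frac{c\,r_1}{N}\le\mathfrak m(Q_1)\le r_1^{1-o(1)},\qquad\mathfrak m(Q_2)\le r_1^{1-o(1)}.$$
*The last bound is uniform over the exosystem matrices and the stabilizing observer gains.*

**Proof.** Let $d$ be the unmodelled outlet flux divided by $\sigma$, and let $\tilde X$ be the exosystem estimation error. For zero initial data, the proof of [1, Theorem 2] establishes the following, in our time units.

1. The quantity $y(t)+p\,d(t)$ is a bounded linear functional of $d|_{[t-1,t]}\in L^2$, of the observer error profile in $L^2$ at time $t-1$, and of $\tilde X(t-1)$.
2. The error profile at time $t$ is a bounded linear function of $d|_{[t-1,t]}$ and $\tilde X(t)$.
3. The vector $\tilde X$ obeys a stable $n$-dimensional linear system driven by $d(t-1)$.

Therefore
$$F(s)=p+\hat k(s)+e^{-2s}F_n(s),$$
where $k\in L^2(0,2)$ and $F_n$ is real rational of degree at most $n$. This shows that $Q_2\in\mathcal Q_{2,n}$.

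The first regulator is the case $\tilde X\equiv0$, so $F_n=0$ and $Q_1\in\mathcal Q_{2,0}$. Its impulse response agrees with $g$ before time $2$ and has no atom at time $2$. Thus $F=F_0$, and $Q_1$ is the controller in (19).

Now apply (18), Theorem 1 and the identity $e^{-NE(2)}=r_1$. $\square$

**Remark 2.** The fragility comes from the finite recovery time. Taking $Q=0$ and using the feedforward $u=M_{12}d$ at the exosystem frequencies regulates the nominal pipe asymptotically against a known periodic demand. This scheme remains stable for all $|\theta|\le\theta_0$.

## IV. Numerical Illustration

The theorems are asymptotic and do not certify a margin for any particular pipe. The values below are hand evaluations, not simulations. We use the data of [1]: $\lambda=0.011$, $\sigma=378$ m/s, $D=0.5$ m, $\varphi_{\rm L}=289$ kg/m²/s and $U_\star=46$ kg/m³.

| $\ell$ | $N$ | $p$ | $r_1$ |
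|---|---|---|---|
| 25 km (as in [1]) | 9.14 | 0.921 | $7.4\times10^{-5}$ |
| 50 km | 18.3 | 0.834 | $2.2\times10^{-9}$ |

In the limit $p\to1$, quadrature of (6) gives $E(3)/E(2)\approx0.64$ and $E(4)/E(2)\approx0.51$. Doubling the recovery time from its minimum thus roughly replaces the best margin by its square root.

The following estimate of the prefactor for $Q_1$ is heuristic. Freeze the damping $N/r$ at its mean $b=\log(1/r_1)$, set $r=1$, and ignore echoes. Approximate the transform of the cancelled tail by $\sqrt{b/2\pi}\,e^{-2s}/s$. Then (5) becomes approximately
$$1+\theta\sqrt{\frac b{2\pi}}\;\frac{b\,\exp\big(2\sqrt{s(s+b)}-2s\big)}{8s^{1/2}(s+b)^{3/2}} .$$
For the 25 km pipe, the coefficient of $\theta$ is close to $55$ at $s\approx9i$. This suggests instability when the friction factor is about 2% below its design value. For the 50 km pipe, the same estimate gives a relative error of order $10^{-6}$.

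## V. Conclusions

For linearized gas flow at high friction and a fixed pressure ratio, we determined the exponential rate of the best friction margin of a linear time-invariant inlet controller with a fixed recovery time. The same exponent gives the least possible amplification of sensor noise. The backstepping regulator of [1] has the optimal rate for its recovery time, so its fragility is shared by every such controller that recovers equally fast. A longer recovery time lowers the exponent according to (6), but no fixed number of transit times makes it vanish. Sharp prefactors, certified margins at a given $N$, and nonlinear plants or controllers remain open.

## References

[1] B. Rathnayake, A. Zlotnik, S. Tokareva and M. Diagne, "Setpoint tracking and disturbance attenuation for gas pipeline flow subject to uncertainties using backstepping," arXiv:2409.17413, 2024.

[2] A. Osiadacz, "Simulation of transient gas flows in networks," *Int. J. Numer. Methods Fluids*, vol. 4, 1984.

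[3] O. M. Aamo, "Disturbance rejection in 2×2 linear hyperbolic systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[4] J. Auriol, U. J. F. Aarsnes, P. Martin and F. Di Meglio, "Delay-robust control design for two heterodirectional linear coupled hyperbolic PDEs," *IEEE Trans. Autom. Control*, vol. 63, 2018; arXiv:1709.04274.

[5] J. Auriol and F. Di Meglio, "Robust output feedback stabilization for two heterodirectional linear coupled hyperbolic PDEs," *Automatica*, vol. 115, 2020.

[6] W. Michiels, F. Bribiesca-Argomedo and J. Auriol, "On hyperbolic PDEs, filtered feedback control laws, and fractal-like stability crossing curves," arXiv:2603.20877, 2026.

[7] J. Dardé and S. Ervedoza, "On the cost of observability in small times for the one-dimensional heat equation," *Anal. PDE*, vol. 12, 2019.

[8] O. Glass, "On the cost of reaching an attainable state for the boundary-controlled 1-D heat equation," arXiv:2609.08842, 2026.

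[9] F. W. J. Olver, *Asymptotics and Special Functions*. Academic Press, 1974.

[10] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[11] V. Blondel, *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

[12] P. Koosis, *The Logarithmic Integral*, vols. I and II. Cambridge University Press, 1988 and 1992.

[13] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," *Proc. IRE*, vol. 34, 1946.

[14] V. S. Buyarov and E. A. Rakhmanov, "Families of equilibrium measures in an external field on the real axis," *Sb. Math.*, vol. 190, 1999.
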